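\documentclass[11pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dist}{dist}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}

\begin{document}

\title{Sharp Convergence Rates for Single Layer Diffusion Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A diffusion net uses a neural network to extend Laplacian eigenfunctions from a $d$-dimensional manifold in $\R^n$ to new points. Mishne, Shaham, Cloninger and Cohen stated that one hidden layer of $K$ sigmoidal units approximates the extended eigenfunction, on a ball containing the manifold, with $L^2$ error $O(K^{-1/2})$. The constant in their proof depends on $K$, and general approximation theorems give only $O(K^{-1/(2n)})$.
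In this paper, we show that the correct exponent is $1/(2m)$, where $m=\min\{2d,n-1\}$. For every smooth closed manifold the error is $O(K^{-1/(2(n-1))})$, and also $O(K^{-1/(4d)+\epsilon})$, however large the ambient dimension. Conversely, for a generic embedding there are eigenfunctions whose error is at least $cK^{-1/(2m)}$, with no restriction on the weights. When $n\ge 2d+1$ and the manifold is connected, this holds for every non-constant eigenfunction. In particular, the rate $K^{-1/2}$ is true in the plane and false in every higher dimension.
\end{abstract}

\section{Introduction}
High-dimensional measurements frequently depend on a small number of parameters, and are then modeled as samples from a manifold. Spectral methods such as diffusion maps~\cite{CL} describe this manifold by eigenfunctions of its Laplacian. These coordinates are defined only on the manifold, whereas a new measurement may be noisy or may be an outlier. The coordinates must therefore be extended to the surrounding space, a task known as out-of-sample extension.

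Mishne, Shaham, Cloninger and Cohen~\cite{MSCC} proposed to learn the extension with a neural network, called the encoder. Their main theorem concerns an encoder with one hidden layer, whose target is the value of the eigenfunction at the nearest point of the manifold, damped by a Gaussian in the distance. The theorem asserts an error of order $K^{-1/2}$ with $K$ units, in every dimension. However, a ball containing a closed manifold always meets its \emph{medial axis}, the set of points with more than one nearest point. The target usually jumps across this set, which is curved and can be very irregular even for a smooth manifold. Later results on approximation on or near manifolds avoid the medial axis and use deeper networks.

In this paper, we determine the optimal exponent for the original problem, with the same target, domain and architecture. First, we prove an upper bound for every smooth closed manifold, with no assumption on its medial axis. The exponent stops deteriorating once the ambient dimension reaches $2d+1$. We then prove a lower bound with the same exponent, which holds for a fixed eigenfunction and every $K$. Finally, we show that the hypothesis of the lower bound is generic.

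Section~\ref{sec:background} reviews the theorem of~\cite{MSCC} and later work. Section~\ref{sec:setup} formulates the problem and explains the method. The bounds are stated in Section~\ref{sec:bounds}, and open questions are collected in Section~\ref{sec:future}. The appendices contain the proofs.

\section{Background and Related Work}
\label{sec:background}
\subsection{Diffusion Nets}
Let $\M\subset\R^n$ be a smooth compact submanifold contained in a ball $B_r$, and let $\psi$ be an eigenfunction of its Laplacian with eigenvalue $\lambda\ge0$. The extension studied in~\cite{MSCC}, following~\cite{CLgh}, is
\begin{equation}\label{eq:f}
f(x)=e^{-\lambda|x-P_\M x|^2}\,\psi(P_\M x),\qquad P_\M x=\arg\min_{y\in\M}|x-y|.
\end{equation}
Theorem 5.1 of~\cite{MSCC} states that some combination $f_K$ of $K$ sigmoidal units satisfies $\|f-f_K\|_{L^2}\le CK^{-1/2}$. We take this norm over $B_r$, as in the theorem of Barron~\cite{Barron} from which it is derived. A lower bound on $B_r$ also applies to any larger domain.

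The proof approximates $f$ by a band-limited function at a tolerance $\delta$, applies Barron's theorem to that function, and sets $\delta=1/K$. The bandwidth depends on $\delta$ and enters the constant $C$. Thus $C$ depends on $K$, and the argument does not establish a rate. Our lower bound shows that it cannot be repaired when $n\ge3$.

\subsection{Approximation by Neural Networks}
For functions with $s$ derivatives in $L^2(B_r)$, a single hidden layer of logistic units achieves the rate $K^{-s/n}$~\cite{Mhaskar}; see also~\cite{Petrushev}, and~\cite{FuWang,LMX} for recent versions with prescribed hidden weights. The function~\eqref{eq:f} is bounded and of bounded variation. Mollifying it at scale $h$ costs $O(h^{1/2})$ in $L^2$ and gives an $H^1$ norm of $O(h^{-1/2})$. These results therefore give the rate $K^{-1/(2n)}$, which is the best we know how to obtain from them for a general $\M$. The faster rates for variation spaces~\cite{Barron,Makovoz,SX} and critical Besov spaces~\cite{Wang} require regularity that $f$ generally lacks.

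Deep networks achieve rates governed by the intrinsic dimension when the error is measured on the manifold~\cite{SCC,NL}. The closest result of this kind is due to Cloninger and Klock~\cite{CK}, who approximate functions of $P_\M x$ by deep networks on a tube in which the projection is unique. In a thin tube $f$ is smooth, so the difficulty addressed here does not arise. Deep networks for piecewise smooth functions with regular interfaces are studied in~\cite{PV}.

\subsection{Ridge Functions}
A ridge function has the form $x\mapsto g(w\cdot x)$, where we take $g$ to be locally bounded and Borel. Every hidden unit is a ridge function. The exponent $1/(2(n-1))$ is known for the model case of a jump across a sphere. It appears in the ridgelet analysis of Cand\`es~\cite{Candes}, and lower bounds for radial functions were proved by Oskolkov~\cite{Oskolkov} and by Konovalov, Leviatan and Maiorov~\cite{KLM}. Our target has no symmetry, and its jump set need not be a finite union of smooth pieces.

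\section{The Encoder and the Medial Axis}
\label{sec:setup}
\subsection{Problem Setup}
Throughout, $\M$ is a compact $C^\infty$ submanifold of $\R^n$ without boundary, of dimension $1\le d\le n-1$. It lies in an open ball $B=B_r$, which we center at the origin. We write $\|\cdot\|$ for the norm of $L^2(B)$, and set
\[
m=\min\{2d,\,n-1\}.
\]
A function $\sigma:\R\to\R$ is \emph{sigmoidal} if it is bounded and Borel, with limits $0$ at $-\infty$ and $1$ at $+\infty$. For a fixed such $\sigma$, the error of the best encoder with $K$ units is
\[
E_K(f)=\inf_{a_j,w_j,b_j}\Big\|f-\sum_{j=1}^K a_j\,\sigma(w_j\cdot x+b_j)\Big\|.
\]

We use the classical convex function
\begin{equation}\label{eq:u}
u(x)=\tfrac12\big(|x|^2-\dist(x,\M)^2\big)=\max_{y\in\M}\ell_y(x),\qquad \ell_y(x)=x\cdot y-\tfrac12|y|^2 .
\end{equation}
Every nearest point of $x$ is a subgradient of $u$ at $x$. Hence $P_\M=\nabla u$ almost everywhere, and $f$ is well defined in $L^2(B)$.

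We call $x_0$ a \emph{regular medial point} if it has exactly two nearest points $y_+,y_-$, and both are non-degenerate minima of $|\cdot-x_0|^2$ on $\M$. By the implicit function theorem, they continue to local minimizers $P_\pm x$ that depend smoothly on $x$ near $x_0$. Set
\[
\varphi(x)=\tfrac12\big(|x-P_-x|^2-|x-P_+x|^2\big),\qquad\text{so that}\quad\nabla\varphi=P_+-P_-.
\]
Near $x_0$, the medial axis is the smooth hypersurface $\{\varphi=0\}$, and $P_\M=P_\pm$ where $\pm\varphi>0$. The \emph{rank} of $x_0$ is the number of non-zero principal curvatures of this hypersurface at $x_0$. Equivalently, it is the rank of the quadratic form $DP_+(x_0)-DP_-(x_0)$ on $(y_+-y_-)^\perp$. Each $DP_\pm$ has rank at most $d$, so the rank of $x_0$ is at most $m$.

\subsection{Our Approach}
To reproduce a jump, a network needs units aligned with the tangent hyperplanes of the jump set. For the medial axis these hyperplanes bisect pairs of points of $\M$, so they depend on at most $m$ parameters. Resolving the jump to width $\delta$ should then take $\delta^{-m}$ units and leave an error $\delta^{1/2}$. The main work is to show that the singular parts of the medial axis do not worsen the exponent.

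For the upper bound, we expand $f$ in smooth bumps supported on ellipsoids on which $u$ is nearly affine. These correspond to Macbeath regions of the epigraph of $u$. Each bump is an average of indicators of thin slabs, which we sample by the methods of Maurey (see~\cite{Barron}) and Makovoz~\cite{Makovoz}. Localized atoms and their ridge representations are also used, with isotropic atoms, in~\cite{Wang}.

We count the ellipsoids in two ways. The first count adapts the polarity argument of Arya, Arya, da Fonseca and Mount~\cite{AAFM}, using the logarithmic Laplace transform as in Klartag~\cite{Klartag}. The second combines the cap covering argument of~\cite{ELR,BL} with the Yomdin--Gromov lemma in an induction on scales. This is the step that removes $n$ from the exponent.

For the lower bound, we use the fact that the spectrum of a ridge function lies on a line, as do Eldan and Shamir~\cite{ES}. We construct a convolution with a compactly supported kernel, of norm at most one on $L^2$, that annihilates $K$ given ridge directions but still detects a curved jump.

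\section{Bounding the Extension Error}
\label{sec:bounds}
In this section we state the upper and lower bounds, which are proved in Appendices~\ref{app:upper}--\ref{app:generic}. The constants may depend on $n,\M,r,\psi$ and $\lambda$, but not on $K$ or $\sigma$.

\begin{theorem}\label{thm:upper}
Let $\psi$ be a Laplacian eigenfunction, or any Lipschitz function on $\M$, let $\lambda\ge0$, and let $f$ be given by~\eqref{eq:f}. For every sigmoidal $\sigma$, every $\epsilon>0$ and every $K\ge1$,
\begin{align}
E_K(f)&\le C\,K^{-\frac1{2(n-1)}},\label{eq:up1}\\
E_K(f)&\le C_\epsilon\,K^{-\frac1{4d}+\epsilon}.\label{eq:up2}
\end{align}
\end{theorem}

\begin{theorem}\label{thm:lower}
Let $\psi$ be smooth. Suppose that $B$ contains a regular medial point of rank $m$ whose nearest points satisfy $\psi(y_+)\ne\psi(y_-)$. Then there is $c>0$ such that, for every $K\ge1$ and every sum $R$ of $K$ ridge functions,
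\begin{equation}\label{eq:low}
\|f-R\|\ge c\,K^{-\frac1{2m}}.
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:generic}
Among the smooth embeddings of a closed $d$-manifold into $B$, those with a regular medial point of rank $m$ in $B$ form an open dense set in the $C^\infty$ topology. For each of them, \eqref{eq:low} holds for some eigenfunction of the Laplacian of the induced metric. If $\M$ is connected and $n\ge2d+1$, it holds for every non-constant eigenfunction.
\end{theorem}

We call these embeddings \emph{generic}. Applying the theorems to each coordinate gives the result for a full encoder.

\begin{corollary}
Let $\Psi=(\psi_1,\dots,\psi_l)$ consist of eigenfunctions, and let $\mathbf f$ be the vector of their extensions. There is a network with one hidden layer of $Kl$ sigmoidal units that approximates $\mathbf f$ within the bounds~\eqref{eq:up1} and~\eqref{eq:up2}. If the embedding is generic and $\Psi$ is injective, every such network has error at least $cK^{-1/(2m)}$.
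\end{corollary}

Thus the worst-case error has exact order $K^{-1/(2(n-1))}$ for $n\le 2d+1$, and is $K^{-1/(4d)+o(1)}$ for $n>2d+1$. For example, every closed plane curve admits the rate $K^{-1/2}$. On a generic connected closed curve in $\R^3$, every non-constant eigenfunction has $E_K(f)\asymp K^{-1/4}$. These statements concern best approximation, and do not address training.

\section{Conclusions and Future Work}
\label{sec:future}
We have found the optimal exponent for single layer approximation of an extended eigenfunction. It is determined by the curvature of the medial axis, and is never worse than $1/(4d)$.

Two questions remain. For $n>2d+1$ our bounds differ by a factor $K^\epsilon$, and we do not know whether it can be removed. Also, although the exponent in~\eqref{eq:up2} is independent of $n$, the constant is not, and we have not estimated its growth in $n$ or $\lambda$.

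\appendix
\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
We rely on two results from the literature. The \emph{complexity} of a semialgebraic set is the sum of the degrees of the polynomials defining it.

\begin{theorem}[Yomdin--Gromov; see Theorem 1 of~\cite{BN}]\label{thm:YG}
A semialgebraic set $X\subset[-R,R]^N$ of dimension at most $d$ and complexity at most $\beta$ is the union of the images of at most $C(N,d,R,\beta)$ maps $(0,1)^d\to X$ of class $C^2$, whose first and second derivatives are bounded by $1$.
\end{theorem}

\begin{theorem}[Chapter XI of~\cite{HUL}]\label{thm:subdiff}
Let $U:\R^n\to\R$ be convex, with Legendre transform $U^*$, and let $\delta>0$. The set $\{y:U(x)+U^*(y)-x\cdot y\le\delta\}$ has support function
\[
h\mapsto\inf_{t>0}\,t^{-1}\big(U(x+th)-U(x)+\delta\big).
\]
\end{theorem}

We also use John's theorem. A convex body in $\R^N$ lies between $c+J$ and $c+NJ$ for some centered ellipsoid $J$, and a body symmetric about the origin lies between $J$ and $\sqrt N J$. The volume of a set $A$ is denoted by $|A|$. Constants in $\lesssim$ and $\asymp$ are independent of $K$, of the scale $\delta$, and of the points and cells below.

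As $T\to\infty$, $\sigma(T(w\cdot x+b))$ converges to $\one\{w\cdot x+b>0\}$ in $L^2(B)$ for $w\neq0$. It therefore suffices to use threshold units, and to use $O(K)$ of them. The indicator of a \emph{slab}, the region between two parallel hyperplanes, takes two units.

Suppose that $g=\int s_\xi\,d\mu(\xi)$, where the $s_\xi$ are indicators of slabs and $\mu$ is a signed measure. We call $\Lambda=\int\|s_\xi\|\,d|\mu|$ the \emph{cost} of this representation. Draw $k$ independent samples from $\Lambda^{-1}\|s_\xi\|\,d|\mu|$, and let $G$ be the average of the functions $\pm\Lambda s_\xi/\|s_\xi\|$, with the sign of $\mu$. This gives Maurey's bound
\begin{equation}\label{eq:maurey}
\mathbb E\,G=g,\qquad \mathbb E\|G-g\|^2\le\Lambda^2/k .
\end{equation}

\subsection{Cells}
For $\delta\in\{1,\frac12,\frac14,\dots\}$, let $U(x)=u(x)+\frac\delta2|x|^2$ and
\[
S_\delta(x)=\{h:\ U(x+h)+U(x-h)-2U(x)\le\delta\}.
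\]
This is a symmetric convex body in the closed unit ball, and convexity of $u$ gives $\frac12S_\delta(x)\subset S_{\delta/2}(x)\subset S_\delta(x)$. We omit $\delta$ when it is fixed. Let $\rho(x)$ be the inradius of $S(x)$, and let $\alpha(x)=\delta/\rho(x)$. Since $u$ is Lipschitz, $\delta\le\alpha(x)\lesssim1$.

\begin{claim}\label{cl:slow}
If $x'\in x+\frac18S(x)$, then $\frac14S(x)\subset S(x')\subset4S(x)$. Moreover, $|y-y'|\le2\alpha(x)$ for any nearest points $y$ of $x$ and $y'$ of $x'$.
\end{claim}
\begin{proof}
After subtracting a supporting affine function at $x$, we have $0\le U\le\delta$ on $x+S(x)$. If $x'\in x+\frac12S(x)$ and $k\in\frac12S(x)$, the second difference of $U$ at $x'$ with step $k$ is therefore at most $2\delta$. By convexity $k/2\in S(x')$, so $\frac14S(x)\subset S(x')$. If $x'\in x+\frac18S(x)$, it follows that $x\in x'+\frac12S(x')$, and we may exchange the two points.

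Similarly, $w=u-\ell_y$ lies in $[0,\delta]$ on $x+S(x)$, and $y'-y$ is a subgradient of $w$ at $x'$. Hence $(y'-y)\cdot k\le w(x'+k)-w(x')\le\delta$ whenever $|k|\le\rho(x)/2$.
\end{proof}

Let $c_0=1/(272\sqrt n)$. Choose a maximal set of points $x_Q\in\overline B$ whose \emph{cores} $x_Q+c_0S(x_Q)$ are pairwise disjoint. This set is finite. Write $S_Q,\rho_Q,\alpha_Q$ for the values at $x_Q$, and fix a nearest point $y_Q$ of $x_Q$. With $J_Q$ the John ellipsoid of $S_Q$, define the \emph{cell}
\[
Q=x_Q+\tfrac18J_Q=\{x_Q+A_Qv:\ |v|\le1\},\qquad \|A_Q\|_{\rm op}\le1 .
\]
Let $\Q_\delta$ be the family of these cells. They lie in $B'=B_{r+1}$.

For $x\in\overline B$, the set $x+c_0S(x)$ meets some core. Applying Claim~\ref{cl:slow} at a common point gives $S(x)\subset16S_Q$, so $x\in x_Q+17c_0S_Q\subset x_Q+\frac1{16}J_Q$. Thus the cells still cover $\overline B$ after being halved about their centers. In the same way, two intersecting cells of $\Q_\delta\cup\Q_{\delta/2}$ have comparable bodies $S_Q$. Since the cores at each scale are disjoint, comparing volumes shows that each cell meets only $O(1)$ cells of these two families.

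Define
\[
\gamma_Q=\alpha_Q\rho_Q^{1/2}=(\delta\alpha_Q)^{1/2},\qquad e_Q=\alpha_Q^2|Q|,\qquad Z_\delta(s)=\sum_{Q\in\Q_\delta}\gamma_Q^{\,s}\,e_Q^{1-s}.
\]
The numbers $\gamma_Q$ and $e_Q$ will bound the cost and the squared norm of the part of $f$ assigned to $Q$.

\begin{claim}\label{cl:count1}
For $0\le s<4/3$, we have $Z_\delta(s)\lesssim\delta^{1-ns/2}$.
\end{claim}
\begin{proof}
By Claim~\ref{cl:slow} and bounded overlap,
\begin{equation}\label{eq:Zint}
Z_\delta(s)\lesssim\delta^{s/2}\int_{B'}\alpha(x)^{2-3s/2}\,|S(x)|^{-s}\,dx .
\end{equation}

\emph{Step 1: a smoothed projection.}
Let $V_x(y)=\delta^{-1}(U(x)+U^*(y)-x\cdot y)$. This is a finite convex function of $y$, with minimum $0$ and quadratic growth. Let $z(x)$ and $\Gamma(x)$ be the mean and covariance of the probability density proportional to $e^{-V_x}$. Differentiation gives $Dz=\Gamma/\delta$. This matrix is positive definite, so the smooth map $z$ is injective.

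Let $L=\{V_x\le1\}$, and choose affine coordinates in which $L$ lies between the balls of radii $1$ and $n$. In these coordinates $V_x\le1$ on the unit ball, and by convexity $V_x(y)\ge|y-y_0|/(2n)-1$, where $y_0\in L$ is a minimizer. Hence the covariance is comparable to the identity, and the mean of $V_x$ is $O(1)$. Returning to the original coordinates and using Jensen's inequality, we get
\[
h^T\Gamma(x)h\asymp W(h)^2,\qquad V_x(z(x))\lesssim1,\qquad\text{where } W(h)=\max_{y,y'\in L}h\cdot(y-y').
\]

Let $v(h)=U(x+h)-U(x)-p\cdot h\ge0$, with $p$ a subgradient of $U$ at $x$. By Theorem~\ref{thm:subdiff},
\[
W(h)=\inf_{t>0}\frac{v(th)+\delta}{t}+\inf_{t>0}\frac{v(-th)+\delta}{t}.
\]
For $h\in\partial S(x)$ we have $v(h)+v(-h)=\delta$, and $t=1$ gives $W(h)\le3\delta$. We may assume that $v(h)\ge\delta/2$. Treating $t\le1$ and $t\ge1$ separately then gives $W(h)\ge\delta/2$. Thus $h^TDz(x)h\asymp\delta$ on $\partial S(x)$, and so
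\begin{equation}\label{eq:Dz}
\operatorname{div}z\asymp\alpha^2/\delta,\qquad\det Dz\asymp\delta^n|S|^{-2}.
\end{equation}

The bound on $V_x(z(x))$ implies, for $x$ and $w$ in any fixed bounded set, that
\begin{equation}\label{eq:subgrad}
u(w)\ge u(x)+z(x)\cdot(w-x)-C\delta .
\end{equation}
In particular $|z|\lesssim1$ on $\overline{B'}$. The divergence theorem now gives
\begin{equation}\label{eq:energy}
\int_{B'}\alpha^2\,dx\lesssim\delta,
\end{equation}
which proves the case $s=0$.

\emph{Step 2: the point $z(x)$ is usually close to $\M$.} We show that
\begin{equation}\label{eq:tail}
|\{x\in B':\dist(z(x),\M)>\tau\}|\lesssim\delta/\tau\qquad(\tau>0).
\end{equation}
For $0<t<1$, let $Y_t\subset\overline{B'}$ be the compact set of points $x=(1-t)x'+ty$, where $x'\in\overline{B'}$ and $y$ is a nearest point of $x'$. Subgradients are monotone, so $x\mapsto x'$ is a well defined $(1-t)^{-1}$-Lipschitz map of $Y_t$ onto $\overline{B'}$. Hence $|Y_t|\ge(1-t)^n|B'|$ and $|B'\setminus Y_t|\lesssim t$.

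Take $x\in Y_t$ and write $z=z(x)$. For $q$ in a fixed bounded set, put $w=(1-t)x'+tq$. Then
\[
u(w)\le(1-t)u(x')+tu(q),\qquad u(x)\ge\ell_y(x)=(1-t)u(x')+\tfrac t2|y|^2 .
\]
Substituting in~\eqref{eq:subgrad} gives $z\cdot q-u(q)\le z\cdot y-\frac12|y|^2+C\delta/t\le\frac12|z|^2+C\delta/t$. By~\eqref{eq:u}, this says that
\[
\dist(q,\M)^2-|q-z|^2\le2C\delta/t .
\]
Fix $r_0>0$ smaller than the radius of a tubular neighborhood of $\M$, and let $\zeta=\dist(z,\M)$. If $\zeta\ge r_0$, take $q=z$. If $0<\zeta<r_0$, take $q$ on the normal ray through $z$, at distance $r_0$ from $\M$. In both cases the left side is at least $r_0\zeta$. Therefore $\zeta\le C'\delta/t$ on $Y_t$. Taking $t=C'\delta/\tau$ proves~\eqref{eq:tail}, which is trivial if this number is at least $1$.

\emph{Step 3: summation.}
For $\tau=2^j\delta$ with $j\ge1$, let $X_\tau$ be the part of $B'$ where $\tau/2<\dist(z(x),\M)\le\tau$. Let $X_\delta$ be the part where this distance is at most $\delta$. Only $\tau\lesssim1$ occur, and $|X_\tau|\lesssim\delta/\tau$. Since $d\le n-1$, the $\tau$-neighborhood of $\M$ has volume $O(\tau)$. Injectivity of $z$ and~\eqref{eq:Dz} then give $\int_{X_\tau}|S|^{-2}\lesssim\delta^{-n}\tau$. By H\"older's inequality and~\eqref{eq:energy},
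\[
\int_{X_\tau}\alpha^{2-3s/2}|S|^{-s}
\le\Big(\int_{X_\tau}\alpha^2\Big)^{1-\frac{3s}4}\Big(\int_{X_\tau}|S|^{-2}\Big)^{\frac s2}|X_\tau|^{\frac s4}
\lesssim\delta^{1-(n+1)s/2}\,\tau^{s/4}.
\]
For $s>0$, we sum this geometric series and use~\eqref{eq:Zint}.
\end{proof}

\subsection{Expansion in Slabs}
\begin{claim}\label{cl:expand}
There are smooth functions $g_Q$ supported in $Q$ such that $f=\sum_\delta\sum_{Q\in\Q_\delta}g_Q$ in $L^2(B)$, and $v\mapsto g_Q(x_Q+A_Qv)$ has $C^k$ norm at most $C_k\alpha_Q$ for every $k$. For every $\mathcal F\subset\Q_\delta$,
\begin{equation}\label{eq:orth}
\Big\|\sum_{Q\in\mathcal F}g_Q\Big\|^2\lesssim\sum_{Q\in\mathcal F}e_Q\lesssim\delta .
\end{equation}
\end{claim}
\begin{proof}
Fix a smooth $0\le\chi\le1$ supported in the unit ball and equal to $1$ on the ball of radius $\frac12$. Let $\chi_Q(x)=\chi(A_Q^{-1}(x-x_Q))$, order $\Q_\delta$, and set $\phi_Q=\chi_Q\prod_{Q'<Q}(1-\chi_{Q'})$. These functions sum to $1$ on $B$. A cell has $O(1)$ neighbors, all of comparable shape. Hence $\phi_Q$, and the functions $\phi_{Q'}$ of its neighbors at scale $\delta/2$, have bounded derivatives of every order in the variable $v$ of $Q$.

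Let $F(x,y)=e^{-\lambda|x-y|^2}\psi(y)$. Each $x$-derivative of $F$ is bounded and Lipschitz in $y$, uniformly on $B'\times\M$. Put $f_\delta=\sum_{Q\in\Q_\delta}\phi_QF(\cdot,y_Q)$. Claim~\ref{cl:slow} gives $|f-f_\delta|\lesssim\sum_Q\alpha_Q\phi_Q$ almost everywhere on $B$, so $\|f-f_\delta\|^2\lesssim Z_\delta(0)\to0$. On $B$ we have $f_{\delta/2}-f_\delta=\sum_{Q\in\Q_\delta}g_Q$, where
\[
g_Q=\phi_Q\sum_{Q'\in\Q_{\delta/2}}\phi_{Q'}\big(F(\cdot,y_{Q'})-F(\cdot,y_Q)\big).
\]
If $Q$ meets $Q'$, Claim~\ref{cl:slow} at a common point gives $|y_Q-y_{Q'}|\lesssim\alpha_Q$. This proves the derivative bounds. At $\delta=1$, where $\alpha_Q\ge1$, we add $\phi_QF(\cdot,y_Q)$ to $g_Q$. The series then telescopes to $f$. Finally, \eqref{eq:orth} follows from bounded overlap and Claim~\ref{cl:count1}.
\end{proof}

\begin{claim}\label{cl:slab}
Each $g_Q$ has a representation by slabs of cost $O(\gamma_Q)$. If $n=2$, then for every integer $k\ge1$ there is a random combination $G$ of $O(k)$ slabs with
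\begin{equation}\label{eq:strat}
\mathbb E\,G=g_Q,\qquad\mathbb E\|G-g_Q\|^2\lesssim\frac{\gamma_Q^2}{k}\Big(\frac{\gamma_Q^2}{k\,e_Q}\Big)^{1/9}.
\end{equation}
\end{claim}
\begin{proof}
Use orthonormal coordinates in which $x_Q=0$ and $A_Q=A=\operatorname{diag}(a_1,\dots,a_n)$, with $a_1\le\dots\le a_n$. Then $a_1\asymp\rho_Q$. Let $g(v)=g_Q(Av)$. Fourier inversion in polar coordinates gives
\[
g(v)=\int_{\mathbb S^{n-1}}G_\omega(\omega\cdot v)\,d\omega,\qquad
G_\omega(b)=\frac1{2(2\pi)^n}\int_\R|t|^{n-1}\widehat g(t\omega)e^{itb}\,dt .
\]
The function $G_\omega$ is real and vanishes at $\pm\infty$. Since $n\ge2$, two integrations by parts give $|G_\omega'(b)|\lesssim\alpha_Q(1+|b|)^{-2}$. Using $\int G_\omega'=0$, we obtain
\[
g_Q(x)=\iint G'_\omega(b)\,\big(\one\{\omega\cdot A^{-1}x>b\}-\one\{\omega\cdot A^{-1}x>0\}\big)\,db\,d\omega .
\]
Up to sign, the bracket is the indicator of a slab of width $|b|/|A^{-1}\omega|\le a_1|b|/|\omega_1|$. The cost is therefore at most a constant times
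\begin{equation}\label{eq:cost}
\alpha_Qa_1^{1/2}\iint(1+|b|)^{-2}|b|^{1/2}|\omega_1|^{-1/2}\,db\,d\omega\lesssim\gamma_Q .
\end{equation}

Now let $n=2$, so that $a_2\asymp e_Q/\gamma_Q^2$, and put $T=(ka_2)^{1/9}$. We need variance $O(\gamma_Q^2/(kT))$. If $T\le1$, this is~\eqref{eq:maurey}. If $T>1$, the region where $|b|>T$ or $|\omega_1|<1/T$ contributes $O(\gamma_QT^{-1/2})$ to~\eqref{eq:cost}, and we apply~\eqref{eq:maurey} to that part.

Divide the remaining region into $O(T^9/a_2)=O(k)$ boxes, with sides at most $T^{-4}$ in $b$ and $a_2T^{-4}$ in $\omega$. Split each box according to the sign of the representing measure. A slab is bounded by the line $x_1=a_1(b-\omega_2x_2/a_2)/\omega_1$ and the corresponding line with $b=0$. As the parameters range over one box, these lines move by $O(a_1/T)$ inside $B$. Two slabs from one box thus have squared $L^2(B)$ distance $O(a_1/T)$.

Let the pieces have masses $\mu_i$, with total $\bar\mu\lesssim\alpha_Q$. Estimate the integral over piece $i$ by $\lceil k\mu_i/\bar\mu\rceil$ independent samples from its normalized measure. This uses $O(k)$ slabs, and the total variance is $O(\bar\mu^2a_1/(kT))=O(\gamma_Q^2/(kT))$.
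\end{proof}

\subsection{Counting by Intrinsic Dimension}
The next claim is a packing bound for convex sets cut out by a $d$-parameter family of half-spaces. Its exponent does not involve the dimension of the space.

\begin{claim}\label{cl:pack}
Let $\mathcal H$ be a set of non-constant affine functions on $\R^N$, whose coefficients form a semialgebraic set of dimension at most $d$ and complexity at most $\beta$. Let $D=\{p:h(p)\ge0\text{ for all }h\in\mathcal H\}$. Let $E_i=p_i+T_i$ be finitely many disjoint convex bodies in $D$, with $T_i=-T_i$, such that
\begin{equation}\label{eq:maximal}
p_i+w\in D\ \text{ and }\ p_i-w\in D\quad\Longrightarrow\quad w\in\kappa T_i .
\end{equation}
Then, for $\frac d{d+2}<\theta<1$ and every convex body $\Pi$,
\[
\sum_{E_i\subset\Pi}|E_i|^\theta\le C(N,d,\beta,\kappa,\theta)\,|\Pi|^\theta .
\]
\end{claim}
\begin{proof}
Let $A$ be the smallest constant that works for the given family and all $\Pi$. It is finite, because the family is finite, and it is unchanged by affine changes of coordinates. All other constants in this proof depend only on $N,d,\beta,\kappa,\theta$.

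Take $\Pi$ containing some $E_i$. Replacing it by $\Pi\cap D$ and changing coordinates, we may assume that $\Pi\subset D$ and that $\Pi$ lies between the centered balls of radii $1$ and $N$. Rescale each $h\in\mathcal H$ so that $|\nabla h|=1$, and let $\mathcal H'$ consist of those with $h(0)\le N+1$. Since $h(0)\ge0$, this set is bounded. It has dimension at most $d$, and its complexity is bounded by the Tarski--Seidenberg theorem, uniformly in the change of coordinates.

Fix a small $\eta>0$. Apply Theorem~\ref{thm:YG} to $\mathcal H'$, extend the charts continuously to $[0,1]^d$, and evaluate them on a grid of mesh about $\sqrt\eta$. This gives $O(\eta^{-d/2})$ affine functions $h_j$, with unit gradients, that are non-negative on $D$. By multilinear interpolation, every $h\in\mathcal H'$ is within $O(\eta)$ on $\Pi$ of a convex combination of the $h_j$.

Consider $E_i\subset\Pi$. If $h(p_i)\ge\eta$ for all $h\in\mathcal H$, then~\eqref{eq:maximal} shows that $E_i$ contains a ball of radius $\eta/\kappa$. These bodies contribute $O(\eta^{-N})$ to the sum. Otherwise $h(p_i)<\eta$ for some $h$, which must lie in $\mathcal H'$, and so $h_j(p_i)\le C_1\eta$ for some $j$. As $E_i$ is symmetric about $p_i$ and $h_j\ge0$ on it, $E_i$ lies in the cap
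\[
R_j=\Pi\cap\{h_j\le2C_1\eta\}.
\]

Keep only the caps that contain some $E_i$, and let $c_j+J_j\subset R_j\subset c_j+NJ_j$ be their John ellipsoids. Choose a maximal set $I$ of indices for which the sets $c_j+\frac12J_j$ are disjoint. All caps lie within distance $2C_1\eta$ of $\partial\Pi$, so $\sum_{j\in I}|J_j|\lesssim\eta$.

For any cap $R_k$, there are $j\in I$ and $q\in(c_k+\frac12J_k)\cap(c_j+\frac12J_j)$. Then $q+\frac12J_k\subset\Pi$. Let $a$ minimize $h_j$ on $\Pi$. The function $h_j-h_j(a)$ is non-negative on $q+\frac12J_k$, so it is at most twice its value at $q$ there. Shrinking $q+\frac12J_k$ by the factor $\frac12$ about $a$ therefore places it inside $R_j$. It follows that $\frac14J_k\subset NJ_j$, and hence
\[
R_k\subset q+(N+\tfrac12)J_k\subset R_j':=c_j+C_2J_j .
\]
We now apply the definition of $A$ to each $R'_j$ with $j\in I$, followed by H\"older's inequality:
\[
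\sum_{E_i\subset\Pi}|E_i|^\theta\le C\eta^{-N}+A\sum_{j\in I}|R_j'|^\theta\le C\eta^{-N}+CA\,\eta^{\theta-(1-\theta)d/2}.
\]
The last exponent is positive, and $|\Pi|\asymp1$. For a sufficiently small fixed $\eta$, dividing by $|\Pi|^\theta$ and taking the supremum over $\Pi$ gives $A\le C\eta^{-N}+A/2$.
\end{proof}

\begin{claim}\label{cl:count2}
For $0<s<\frac2{2d+1}$, there is $\nu>0$ such that $Z_\delta(s)\lesssim\delta^\nu$.
\end{claim}
\begin{proof}
Let $N=n+1$, and fix $\theta\in(\frac d{d+2},1)$ and a large integer $k$. Subdividing finitely many charts and taking Taylor polynomials gives $O(\delta^{-d/k})$ \emph{patches}, each the image of $[0,1]^d$ under a polynomial map of degree less than $k$, whose union $\widetilde\M$ is within Hausdorff distance $c\delta$ of $\M$. For small $c$, the function $\tilde u=\max_{y\in\widetilde\M}\ell_y$ satisfies $|\tilde u-u|\le\delta$ on $[-r-1,r+1]^n$.

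For $Q\in\Q_\delta$, define $E_Q=p_Q+T_Q\subset\R^N$ by
\[
p_Q=(x_Q,\,u(x_Q)+3\delta),\qquad T_Q=\{(h,\,y_Q\cdot h+\tau):\ h\in c_0S_Q,\ |\tau|\le\delta\}.
\]
These bodies are disjoint because the cores are, and $|E_Q|\asymp\delta|Q|$. They lie in the interior of a fixed box $\Pi=[-r-1,r+1]^n\times[-C,C]$. Let $\widetilde D=\{(x,t)\in\Pi:t\ge\tilde u(x)\}$. Since $u\le\ell_{y_Q}+\delta$ on $x_Q+S_Q$, we have $E_Q\subset\widetilde D$.

If both points $p_Q\pm(h,y_Q\cdot h+\tau)$ lie in $\widetilde D$, then $|h|\lesssim1$ and
\[
0\le(u-\ell_{y_Q})(x_Q\pm h)\le4\delta\pm\tau .
\]
Thus $|\tau|\le4\delta$, and the second difference of $U$ with step $h$ is $O(\delta)$, so that $h\in CS_Q$. This proves~\eqref{eq:maximal} for $\widetilde D$, with $\kappa\lesssim1$.

The complexity of $\widetilde D$ grows as $\delta\to0$, so we use only a few patches at a time. The set $\widetilde D$ is defined by a compact family of affine inequalities $h\ge0$, namely the faces of $\Pi$ and $t-\ell_y(x)\ge0$ for $y\in\widetilde\M$. For a fixed $Q$, put $a_h=\nabla h/h(p_Q)$. Both points $p_Q\pm w$ lie in $\widetilde D$ exactly when $|a_h\cdot w|\le1$ for all $h$. Choose $N$ of the vectors $a_h$ with the largest absolute determinant. By Cramer's rule, their $N$ inequalities imply that $|a_h\cdot w|\le N$ for all $h$.

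Hence~\eqref{eq:maximal} holds for $E_Q$, with constant $N\kappa$, in a set $D\supset\widetilde D$ defined by $\Pi$ and at most $N$ patches. Group the cells by this choice of patches and apply Claim~\ref{cl:pack} to each group. There are $O(\delta^{-dN/k})$ groups, and $k$ is arbitrary, so for every $\epsilon>0$,
\[
\sum_{Q\in\Q_\delta}(\delta|Q|)^\theta\lesssim\delta^{-\epsilon}.
\]
Put $s_1=1-\theta$. Since $\alpha_Q\lesssim1$, this gives $Z_\delta(s_1)\lesssim\delta^{3s_1/2-1-\epsilon}$. As $s<\frac2{2d+1}\le\frac2{d+2}$, we may take $s_1>s$. By H\"older's inequality and Claim~\ref{cl:count1},
\[
Z_\delta(s)\le Z_\delta(0)^{1-s/s_1}Z_\delta(s_1)^{s/s_1}\lesssim\delta^{\,1+3s/2-(2+\epsilon)s/s_1}.
\]
As $s_1\to\frac2{d+2}$ and $\epsilon\to0$, the exponent tends to $1-(d+\frac12)s>0$.
\end{proof}

\subsection{Completing the Proof}
\begin{proof}[Proof of~\eqref{eq:up1} for $n\ge3$]
Let $\delta_*=K^{-1/(n-1)}$. By~\eqref{eq:orth}, the scales $\delta<\delta_*$ contribute $O(\delta_*^{1/2})$ in norm. By Claims~\ref{cl:count1} and~\ref{cl:slab}, the other scales have total cost at most $C\sum_{\delta\ge\delta_*}Z_\delta(1)\lesssim\delta_*^{1-n/2}$. Sampling $K$ slabs as in~\eqref{eq:maurey} gives an error of order
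\[
\delta_*^{1/2}+\delta_*^{1-n/2}K^{-1/2}=2K^{-\frac1{2(n-1)}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of~\eqref{eq:up1} for $n=2$]
Discarding the scales $\delta<1/K$ changes $f$ by $O(K^{-1/2})$. For $\delta\ge1/K$, let $K_\delta=K(K\delta)^{-1/20}$, and apply~\eqref{eq:strat} independently to each $Q\in\Q_\delta$ with $k=\lceil K_\delta\gamma_Q\rceil$. Since $Z_\delta(1)\lesssim1$ and $\gamma_Q\ge\delta$, there are $O(1/\delta)$ cells at scale $\delta$. The number of slabs is therefore at most $C\sum_{\delta\ge1/K}(K_\delta+1/\delta)\lesssim K$. By Claim~\ref{cl:count1}, the total variance is at most a constant times
\[
\sum_{\delta\ge1/K}K_\delta^{-10/9}Z_\delta(10/9)\lesssim\frac1K\sum_{\delta\ge1/K}(K\delta)^{-1/18}\lesssim\frac1K.\qedhere
\]
\end{proof}

\begin{proof}[Proof of~\eqref{eq:up2}]
Fix $0<s<\frac2{2d+1}$ and a threshold $t>0$. At every scale, keep the cells with $e_Q>t\gamma_Q$. A kept cell satisfies $\gamma_Q\le t^{s-1}\gamma_Q^se_Q^{1-s}$, so by Claim~\ref{cl:count2} the kept cells have total cost $O(t^{s-1})$. A discarded cell satisfies $e_Q\le t^s\gamma_Q^se_Q^{1-s}$. By~\eqref{eq:orth}, the discarded part has norm at most $Ct^{s/2}\sum_\delta Z_\delta(s)^{1/2}\lesssim t^{s/2}$.

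Sampling $K$ slabs from the kept part, with $t=K^{-1/(2-s)}$, gives an error of order
\[
t^{s/2}+t^{s-1}K^{-1/2}=2K^{-\frac{s}{2(2-s)}}.
\]
As $s\to\frac2{2d+1}$, the exponent $\frac{s}{2(2-s)}$ tends to $\frac1{4d}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
We use two classical facts from Fourier analysis.

\begin{theorem}[Paley--Wiener--Schwartz; Theorem 7.3.1 of~\cite{Hormander}]\label{thm:PW}
An entire function bounded by $C(1+|\xi|)^Le^{a|\operatorname{Im}\xi|}$ is the Fourier transform of a distribution supported in $\overline{B_a}$.
\end{theorem}

\begin{theorem}[Chapter VIII, Section 3 of~\cite{Stein}]\label{thm:decay}
A measure with smooth compactly supported density on a hypersurface of $\R^{m+1}$ with non-vanishing Gaussian curvature has Fourier transform $O(|\xi|^{-m/2})$.
\end{theorem}
The constant given by stationary phase is uniform under small smooth perturbations of the hypersurface and the density. We first prove a lower bound in dimension $m+1$.

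\begin{claim}\label{cl:ridge}
Let $g\in L^2(\R^{m+1})$, let $a>0$, and let $e$ be a unit vector. Suppose that
\[
|\widehat g(\xi)|\le C_1|\xi|^{-(m+2)/2}\quad(\xi\ne0),\qquad
\|g(\cdot+te)-g\|^2_{L^2(B_a)}\ge c_1t\quad(0<t<t_0).
\]
Then every sum $R$ of $K$ ridge functions satisfies $\|g-R\|_{L^2(B_{3a})}\ge cK^{-1/(2m)}$, where $c>0$ depends only on $m,a,C_1,c_1,t_0$.
\end{claim}
\begin{proof}
Let $\omega_1,\dots,\omega_K$ be the unit directions of the ridge functions, and let $k\ge1$. The homogeneous polynomials of degree $k$ form a space of dimension $D_k=\binom{k+m}m\ge k^m/m!$. Give it the inner product of the uniform probability measure on $\mathbb S^m$. By rotation invariance, every orthonormal basis satisfies $\sum p_i^2=D_k$ on the sphere. Choose such a basis in which all but at most $K$ elements vanish at every $\omega_j$, and let $q=D_k^{-1}\sum p_i^2$, summed over those vanishing elements. Then $q$ is homogeneous of degree $2k$, and on the sphere
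\[
0\le q\le1,\qquad q(\omega_j)=0,\qquad\int(1-q)\le K/D_k .
\]
In particular, $q(-i\partial)R=0$ in the sense of distributions.

To turn this differential operator into a bounded one, set
\[
p(t)=1-\Big(\frac{\sin(at/4k)}{at/4k}\Big)^2,\qquad
w(t)=\sum_{j=k}^{2k}\binom{2k}jp(t)^j(1-p(t))^{2k-j}.
\]
For real $t$, $w$ is a binomial tail probability. Markov's inequality gives $w\le2p$ and $1-w\le2(1-p)$, so
\begin{equation}\label{eq:w}
0\le w(t)\lesssim\min\{1,t^2/k^2\},\qquad0\le1-w(t)\lesssim\min\{1,k^2/t^2\}.
\end{equation}
The function $w(t)/t^{2k}$ is even, entire and bounded by $C_ke^{a|\operatorname{Im}t|}$. Also $|\operatorname{Im}\sqrt{\xi\cdot\xi}|\le|\operatorname{Im}\xi|$ for complex vectors $\xi$. By Theorem~\ref{thm:PW}, $w(|\xi|)/|\xi|^{2k}$ is therefore the Fourier transform of a distribution $\nu$ supported in $\overline{B_a}$.

The operator $T\phi=\nu*q(-i\partial)\phi$ annihilates $R$. Its multiplier $w(|\xi|)q(\xi/|\xi|)$ lies in $[0,1]$, and the restriction of $T\phi$ to $B_{2a}$ depends only on the restriction of $\phi$ to $B_{3a}$. Hence
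\[
\|Tg\|_{L^2(B_{2a})}\le\|g-R\|_{L^2(B_{3a})}=:E .
\]
Write $g=Tg+g_1+g_2$, where $\widehat g_1=w(|\xi|)(1-q(\xi/|\xi|))\widehat g$ and $\widehat g_2=(1-w(|\xi|))\widehat g$. By Plancherel's theorem, polar coordinates and~\eqref{eq:w},
\[
\|g_1\|_{L^2}^2\lesssim\frac K{D_k}\int_0^\infty\frac{w(t)^2}{t^2}\,dt\lesssim\frac K{kD_k},\qquad
\|\nabla g_2\|_{L^2}^2\lesssim\int_0^\infty(1-w(t))^2\,dt\lesssim k .
\]
Apply the second hypothesis with $t=b/k$, where $0<b<\min\{a,t_0\}$. This gives
\[
\sqrt{c_1b}\;k^{-1/2}\le2E+C\big(\sqrt{K/D_k}+b\big)k^{-1/2}.
\]
First fix $b$ so small that $Cb\le\frac14\sqrt{c_1b}$. Then take $k=\lceil LK^{1/m}\rceil$, with $L$ so large that $C\sqrt{K/D_k}\le\frac14\sqrt{c_1b}$. We obtain $E\gtrsim k^{-1/2}\gtrsim K^{-1/(2m)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $x_0$ be the given point, and let $e$ be the unit vector in the direction of $y_+-y_-$. Choose an $m$-dimensional subspace $H_0\subset e^\perp$ on which the Hessian of $\varphi$ at $x_0$ is non-degenerate, and let $V=H_0\oplus\R e$. Fix a small $a>0$ and a smooth cutoff $\chi$ on $V$, equal to $1$ on $B_{3a}$ and supported in $B_{4a}$. For $\zeta$ in a sufficiently small ball of $V^\perp$, put
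\[
g_\zeta(v)=\chi(v)\,f(x_0+\zeta+v),\qquad v\in V.
\]
All points involved lie in $B$. The function $g_\zeta$ has the form $b_0+b_1\one\{\varphi(x_0+\zeta+\cdot)>0\}$, with $b_0,b_1$ smooth and supported in $B_{4a}$. Its interface has non-vanishing Gaussian curvature in $V$.

Each partial derivative of a function of this form is another such function, plus a measure covered by Theorem~\ref{thm:decay}. Iterating this observation gives $|\widehat g_\zeta(\xi)|\lesssim|\xi|^{-1-m/2}$, uniformly in $\zeta$.

The jump at $x_0$ is $e^{-\lambda\dist(x_0,\M)^2}(\psi(y_+)-\psi(y_-))\ne0$, and $e$ is transverse to the interface. For small $t$, the points $v$ and $v+te$ therefore lie on opposite sides of it for a set of $v\in B_a$ of measure at least $ct$. On that set, the two values of $g_\zeta$ differ by at least a fixed amount.

Thus Claim~\ref{cl:ridge} applies uniformly in $\zeta$. The restriction of $R$ to $x_0+\zeta+V$ is again a sum of $K$ ridge functions. Squaring the bound of the claim and integrating in $\zeta$ proves~\eqref{eq:low}. If $V=\R^n$, no integration is needed.
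\end{proof}

\section{Proof of Theorem~\ref{thm:generic}}
\label{app:generic}
\begin{proof}
\emph{Openness.}
Under a small perturbation of the embedding, the two non-degenerate local minimizers persist and remain the only candidates for a nearest point. The function $\varphi$ changes little in $C^2$. It still has a zero near $x_0$, since $\nabla\varphi(x_0)\ne0$. The rank at that zero cannot decrease, and $m$ is its largest possible value.

\emph{Density.}
Some $x_0\in B$ has two distinct nearest points $y_\pm$. Otherwise $P_\M$ would be a continuous retraction of $B$ onto $\M$, which is impossible because $H_d(\M;\mathbb Z/2)\ne0$. Move the origin to $x_0$. The perturbation
\[
y\mapsto\big(1+\epsilon|y-y_+|^2|y-y_-|^2\big)\,y
\]
makes $y_\pm$ the only nearest points, and makes both non-degenerate.

Let $\gamma_\pm$ be local parametrizations with $\gamma_\pm(0)=y_\pm$. Let $J_\pm=D\gamma_\pm(0)$, and let $G_\pm$ be the positive definite Hessian of $\frac12|\gamma_\pm|^2$ at $0$. Differentiating the equation $D\gamma_\pm(t)^T(\gamma_\pm(t)-x)=0$ gives $DP_\pm(0)=J_\pm G_\pm^{-1}J_\pm^T$. If $\pi$ is the orthogonal projection onto $H=(y_+-y_-)^\perp$, the form defining the rank is
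\begin{equation}\label{eq:form}
X_+G_+^{-1}X_+^T-X_-G_-^{-1}X_-^T,\qquad X_\pm=\pi J_\pm .
\end{equation}
Now replace $\gamma_\pm(t)$ by
\[
|\gamma_\pm(t)|\,\frac{\gamma_\pm(t)+\chi(t)Y_\pm t}{|\gamma_\pm(t)+\chi(t)Y_\pm t|},
\]
where $\chi$ is a cutoff equal to $1$ near $0$, and $Y_\pm$ is a small matrix with columns in $y_\pm^\perp$. This preserves all distances to the origin, and hence $G_\pm$, and it replaces $J_\pm$ by $J_\pm+Y_\pm$. Since $|y_+|=|y_-|$, we have $y_\pm\cdot(y_+-y_-)\ne0$, so $\pi$ maps $y_\pm^\perp$ onto $H$. Every small perturbation of $(X_+,X_-)$ can therefore be realized.

Let $e_1,\dots,e_{n-1}$ be an orthonormal basis of $H$. Since $d\le m\le2d$, for a suitable pair $(X_+,X_-)$ the form~\eqref{eq:form} equals
\[
2\sum_{i=1}^de_ie_i^T-\sum_{i=m-d+1}^me_ie_i^T,
\]
which has rank $m$. Some $m\times m$ minor of~\eqref{eq:form} is thus a non-zero polynomial in $(X_+,X_-)$, and the rank equals $m$ on a dense set.

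\emph{Eigenfunctions.}
The span of the eigenfunctions is dense in $C(\M)$. One of them therefore separates $y_+$ from $y_-$, and Theorem~\ref{thm:lower} applies to it.

Finally, suppose that $\M$ is connected and $n\ge2d+1$, so that $m=2d$. Consider the map $x\mapsto(P_+x,P_-x)$ from $\{\varphi=0\}$ to $\M\times\M$. The kernel of its differential at $x_0$ lies in the null space of~\eqref{eq:form}, which has codimension $2d$ in $H$. Hence the map is a submersion at $x_0$, and the nearby regular medial points of rank $m$ realize an open set of pairs.

If an eigenfunction $\psi$ took equal values on each of these pairs, it would be constant on an open subset of $\M$. A non-constant eigenfunction has $\lambda>0$, so it would vanish on that subset. This contradicts unique continuation~\cite{Aronszajn}, by which an eigenfunction on a connected manifold cannot vanish on a non-empty open set. Theorem~\ref{thm:lower} therefore applies to every non-constant eigenfunction.
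\end{proof}

\end{document}
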